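# The Lower Band Edge of the Quenched TAP Complexity of the Sherrington–Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian Sherrington–Kirkpatrick model in zero field, at any positive temperature below the critical one. In a typical sample, we count the solutions of the Thouless–Anderson–Palmer (TAP) equations whose self-overlap is at least the Edwards–Anderson parameter. We prove that their complexity vanishes exactly at the Parisi free energy $f_{\rm eq}$. For small $\varepsilon>0$, the number of such solutions with free energy density at most $f_{\rm eq}+\varepsilon$ lies between $e^{c\varepsilon N}$ and $e^{\varepsilon^{1/10}N}$, with probability tending to one. The lower bound is realized by local minima that satisfy Plefka's criterion strictly and are enclosed by extensive barriers of the TAP free energy.

## Introduction

The complexity of a spin glass measures how many metastable states exist at each free energy. The level at which it vanishes is called the lower band edge. If counting states is to be consistent with thermodynamics, this level should be the equilibrium free energy.

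For the Sherrington–Kirkpatrick (SK) model this has been hard to establish. Crisanti, Leuzzi, Parisi and Rizzo [1] compared the two annealed counts of solutions of the TAP equations [2]: that of Bray and Moore [3], and the one that preserves the Becchi–Rouet–Stora–Tyutin (BRST) supersymmetry [4]. Both put the edge below $f_{\rm eq}$. The supersymmetric one also violates Plefka's criterion [5], and neither controls the sign of the Hessian determinant. They further observed that the quenched solution of Bray, Moore and Young [6] describes only the point $f=f_{\rm eq}$, and yields no curve above it.

Does a typical sample have exponentially many TAP solutions arbitrarily close to equilibrium? If so, are there true minima among them, with the physical susceptibility?

The supersymmetric quenched solution [7] was later found to be unstable away from $f_{\rm eq}$, and the Bray–Moore solution was understood to count nearly merged pairs of minima and saddles [8]. A recent replica computation by de Chirico and Leuzzi [9] predicts that the complexity of these marginal states vanishes exactly at $f_{\rm eq}$.

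On the rigorous side, Chen and Panchenko [10] proved that $f_{\rm eq}$ is the minimum of the TAP free energy over self-overlaps not smaller than the Edwards–Anderson parameter (see also [11]). This minimum lies asymptotically on the boundary of the constraint, so it does not provide a critical point. Other results concern annealed counts [12], the generalized TAP functional through annealed counts and large deviations [13], or configurations stable under spin flips [14]. To our knowledge, none of them produces exact TAP solutions near $f_{\rm eq}$ in a typical sample.

We answer both questions in zero field, for every $1<\beta<\infty$.

*There are exponentially many local minima within any fixed distance of the Parisi free energy density.* They satisfy Plefka's criterion and have extensive barriers. Near $f_{\rm eq}$, their complexity grows at least linearly in $f-f_{\rm eq}$.

*The complexity tends to zero as $f\downarrow f_{\rm eq}$.* This holds for the count of all solutions, of any index, whose self-overlap is at least the Edwards–Anderson parameter.

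The construction starts from an ancestor of the equilibrium states, at squared distance of order $\delta$ from them. Next to it we find exponentially many atypical directions, called seeds. We compute the landscape around a seed to order $\delta^3$ and show that it contains a well.

We rely on Lopatto's theorem on full replica symmetry breaking [15], and we borrow several techniques. The ancestor is built by Montanari's incremental scheme [16], with Bolthausen's conditioning [17]. Our control identity adapts an argument of El Alaoui, Montanari and Sellke [18]. Second moments and Gaussian comparison conditional on such an iteration appear in [19, 20]. The use of concentration to strengthen a second moment bound is due to Frieze [21].

Section I states the theorem. Section II constructs one well, and Section III counts the wells. Appendix A proves the two-replica inequality needed for the count, and Appendix B proves the upper bound.

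## I. Counting the TAP states near equilibrium

### A. The quenched complexity and its lower band edge

Let $J$ be symmetric with zero diagonal and independent $N(0,1/N)$ entries above it. We write $\langle a,b\rangle=N^{-1}\sum_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$, and use $\langle\cdot\rangle$ for site averages. For $m\in[-1,1]^N$ put $q=\|m\|^2$ and
$$
\mathcal T(m)=-\frac{\beta F_{\rm tap}(m)}N=\frac\beta2\langle m,Jm\rangle+\langle s(m)\rangle+\frac{\beta^2}4(1-q)^2 ,
$$
where $s$ is the entropy of a spin with given mean. The TAP solutions are the critical points of $\mathcal T$:
$$
\tanh^{-1}m+\beta^2(1-q)m-\beta Jm=0 . \tag{1}
$$
Plefka's criterion is $x_P\ge0$, where $x_P=1-\beta^2\langle(1-m^2)^2\rangle$.

Let $P=-\beta f_{\rm eq}$ be the limit of $N^{-1}\log Z_N$. Let $q_*$ be the Edwards–Anderson parameter, that is, the top of the support of the Parisi measure. Theorem 1 of [10] and Gaussian concentration give
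$$
\max_{q\ge q_*}\mathcal T\le P+o(1)\quad\text{in probability and in mean.} \tag{2}
$$
Thus, for fixed $f<f_{\rm eq}$, with high probability no solution has $q\ge q_*$ and $F_{\rm tap}\le Nf$. Some restriction on $q$ is needed here, because the unphysical solution $m=0$ lies below $f_{\rm eq}$.

**Theorem.** *For every $\beta>1$ there are $c,\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$, the following hold with probability tending to one.*

*(a) $F_{\rm tap}$ has at least $e^{c\varepsilon N}$ local minima in $(-1,1)^N$ with*
$$
f_{\rm eq}+\frac\varepsilon2\le \frac{F_{\rm tap}}N\le f_{\rm eq}+\varepsilon,\qquad q\ge q_*+c\varepsilon^{1/3},\qquad x_P\ge c\varepsilon^{1/3}.
$$
*Along any continuous path from one of them to another, or to a point of lower free energy, $F_{\rm tap}$ rises by at least $c\varepsilon N$.*

*(b) Equation (1) has at most $e^{\varepsilon^{1/10}N}$ solutions with $q\ge q_*$ and $F_{\rm tap}\le N(f_{\rm eq}+\varepsilon)$.*

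Let $\mathcal N(f)$ be the number of solutions with $q\ge q_*$ and $F_{\rm tap}\le Nf$. It is exponentially large for every $f>f_{\rm eq}$. For $f$ slightly above $f_{\rm eq}$, with high probability,
$$
c\,(f-f_{\rm eq})\le \frac1N\log\mathcal N(f)\le (f-f_{\rm eq})^{1/10}.
$$
The same bounds hold if one counts only the minima satisfying Plefka's criterion.

From now on we give $J$ independent $N(0,2/N)$ diagonal entries, making it a GOE matrix. This changes it by $o(1)$ in operator norm, which does not affect our estimates. The Gaussian density in Appendix B changes only by a bounded factor. Constants $c,C>0$ depend only on $\beta$ unless otherwise stated.

### B. The Parisi solution

Let $\zeta$ be the distribution function of the Parisi measure, and let
$$
\Phi_t+\tfrac{\beta^2}2(\Phi_{xx}+\zeta\Phi_x^2)=0,\qquad \Phi(1,x)=\log2\cosh x .
$$
The Parisi formula reads $P=\Phi(0,0)-\frac{\beta^2}2\int_0^1t\zeta(t)\,dt$. For $t\ge q_*$ one has $\Phi=\log 2\cosh x+\beta^2(1-t)/2$.

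Given a Brownian motion $B$, let $dX=\beta^2\zeta\Phi_x\,dt+\beta\,dB$ with $X_0=0$, and set $M_t=\Phi_x(t,X_t)$. Define the local susceptibility by $\chi(t,\Phi_x(t,x))=\beta\Phi_{xx}(t,x)$. Then
$$
dM_t=\chi_t\,dB_t,\qquad \chi_t=\chi(t,M_t),\qquad 0<\chi\le\beta .
$$
A prime on $\chi$ denotes $\partial_m$.

We use the following facts from [15, Theorem 1.1, Proposition 2.1, Lemmas 2.5 and 2.6]. For every $\beta>1$ the Parisi measure has support $[0,q_*]$, with $0<q_*<1$. It consists of a smooth density and an atom at $q_*$, and
$$
\lambda:=\zeta(q_*-)\in(0,1).
$$
The $x$-derivatives of $\Phi$ are bounded and continuous. Moreover,
$$
\mathbb EM_t^2=t,\quad \mathbb E\chi_t^2=1\quad(t\le q_*),\qquad 
\frac{d}{dt}\mathbb E\chi_t^2=\mathbb E(\chi\chi')^2-2\beta\zeta\,\mathbb E\chi^3\quad(t\neq q_*).
$$
Let $p=\mathbb E\chi^3$ and $\nu=\mathbb E(\chi\chi')^2$, both evaluated at $(q_*,M_{q_*})$. It follows that
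$$
\nu=2\lambda\beta p,\qquad \mathbb E\chi_t^2=1-2(1-\lambda)\beta p\,(t-q_*)_++o(|t-q_*|). \tag{3}
$$

We also need some regularity. For $t\ge q_*$ we have $\chi=\beta(1-m^2)$. For $t<q_*$, the Feynman–Kac formula gives
$$
\Phi_{xx}=\mathbb E_{t,x}\big[e^{I}\cosh^{-2}X_{q_*}\big],\qquad 
\Phi_{xxx}=-2\,\mathbb E_{t,x}\big[e^{3I}\tanh X_{q_*}\cosh^{-2}X_{q_*}\big],
$$
where $I=\beta^2\int_t^{q_*}\zeta\Phi_{xx}$. Hence $\chi'=\beta\Phi_{xxx}/\Phi_{xx}$ is bounded, and so is $\partial_t\chi=-\chi^2(\chi''/2+\beta\zeta)$. Thus $\chi$ is Lipschitz on $[0,1]\times[-1,1]$. The same formulas show that, as $t\uparrow q_*$,
$$
\chi'(t,m)\to-2\beta m\ \text{ uniformly in }m,\qquad \partial_t\chi(t,m)\to\beta^3(1-\lambda)>0\ \text{ if also }m\to0 . \tag{4}
$$

## II. The landscape next to a Parisi ancestor

The shape of the well will be governed by the polynomial
$$
\mathcal C(a)=\frac{a^2}8-\frac{a^6}{24}+\frac{a^2(a-1)^4}8+\frac{a^4(a-1)^2}4+\frac{a^3(a-1)^3}3 . \tag{5}
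$$
Its derivative is $a(a-1)(4a^3-6a^2+2a-\frac12)$. The cubic factor has positive derivative for $a\ge1$ and a root $a_*\in(1,6/5)$. Therefore $\mathcal C''(a_*)>0$ and $0<\mathcal C(a_*)<\mathcal C(1)=1/12$.

Put $\ell_a=a(a-1)$. We choose a small constant $L$, then a small $\delta$, and set
$$
q_1=q_*-\delta\,(a_*^2+\ell_{a_*}-L).
$$
After $\delta$ we choose a large integer $k$ and a small $\kappa>0$. The limit $N\to\infty$ is taken with all these parameters fixed.

### A. The ancestor and its seeds

We use the following conditioning rule [17]. Suppose that $J$ has been revealed on a subspace $E$ of bounded dimension, and that a unit vector $e\perp E$ is chosen from the revealed data. On $(E+\mathbb Re)^\perp$, the vector $Je$ agrees with a fresh standard Gaussian vector. Also $\langle e,Je\rangle=o(1)$, and the block of $J$ on $(E+\mathbb Re)^\perp$ is again an independent GOE block.

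Let $h=q_1/k$ and define
$$
g_j=\frac{B_{jh}-B_{(j-1)h}}{\sqrt h},\qquad e_0=1,\qquad e_j=\chi_{(j-1)h}\,g_j\quad(1\le j<k).
$$
The $e_j$ are orthonormal because $\mathbb E\chi_t^2=1$. We attach a path $B^i$ to each site, and use the same symbol for a function of the path and for the vector of its $N$ values.

Apply the conditioning rule successively to the orthonormalized vectors $e_0,\dots,e_{k-1}$. Take $g_{j+1}$ to be the Gaussian vector produced by $e_j$, and fill in the paths with independent Brownian bridges. The resulting paths are independent Brownian motions on $[0,q_1]$. The law of large numbers gives
$$
Je_j=g_{j+1}+\sum_{i<j}\mathbb E[e_jg_{i+1}]\,e_i+o(1). \tag{6}
$$
Let $E$ be the span of the $e_j$. The *ancestor* is the vector $v=M_{q_1}$. For continuous $\psi$,
$$
\sqrt h\sum_j\psi(jh)e_j\to\int_0^{q_1}\psi\,dM\quad\text{in }L^2\text{ as }k\to\infty. \tag{7}
$$
In particular, $v$ is close to $E$ when $k$ is large.

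Next write $X=X_{q_1}$ and let $z$ be an independent standard Gaussian. Define
$$
y=c_\delta^{-1}\big[\tanh(X+\beta\sqrt\delta z)-\mathbb E_z\tanh(X+\beta\sqrt\delta z)\big],
$$
with $c_\delta>0$ chosen so that $\mathbb Ey^2=1$. A prime on $y$ denotes $\partial_z$. Taylor's formula gives $0\le y'\le C$ and
$$
y=\bar\chi z+\tfrac{\sqrt\delta}2\Upsilon(z^2-1)+O(\delta(1+|z|^3)),\qquad y'=\bar\chi+\sqrt\delta\,\Upsilon z+O(\delta(1+z^2)). \tag{8}
$$
Here $\bar\chi=\mathbb E_zy'=\chi_{q_1}+O(\delta)$ and $\Upsilon=-2\beta^2\tanh X\cosh^{-2}X$. As $\delta\to0$, we have $\mathbb E\bar\chi^3\to p$ and $\mathbb E\Upsilon^2\to\nu$. Set
$$
n=\lambda\beta\delta/2,\qquad d=pn^2,\qquad\theta=\mathbb Ey'-d .
$$

A *seed* is a vector $z\in\mathbb R^N$ for which $Jy\approx\theta y+z$. To make this precise, extend the block of $J$ on $E^\perp$ to a GOE matrix $J^\sharp$ independent of the revealed data. Let $\varphi_\kappa$ be the density of $N(0,\kappa^2I_N)$, and put
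$$
\mathcal L(z)=\frac{\varphi_\kappa(J^\sharp y-\theta y-z)}{\mathbb E_{J^\sharp}\varphi_\kappa(J^\sharp y-\theta y-z)} .
$$
The planted law $\mathbb Q$ has density $\mathcal L$ with respect to the law under which $z$ is an independent standard Gaussian vector.

Under $\mathbb Q$, the joint law of $z$ and the revealed data is unchanged, and the block of $J$ on $(E+\mathbb Ry)^\perp$ is still an independent GOE block. Both $y$ and $z$ are asymptotically orthogonal to $E$ and $JE$, so Gaussian regression gives $Jy=\theta y+z+O(\kappa)+o(1)$. Also $\langle y,z\rangle\to\theta+d$.

Let $\phi_j=\langle m,e_j\rangle$ and $\alpha=\langle m,y\rangle$, and let $w$ be the projection of $m$ on $(E+\mathbb Ry)^\perp$. Using (6), we obtain, uniformly on the cube,
$$
\langle m,Jm\rangle=2\Big\langle m,\sum_j\phi_jg_{j+1}+\alpha z\Big\rangle-d\alpha^2+\langle w,Jw\rangle+O(\kappa)+o(1). \tag{9}
$$

### B. Reduction to a single site

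The *coordinates* of $m$ are $x_P$ and
$$
T=\frac{\langle m-v,v\rangle}\delta,\qquad a=\frac\alpha{\sqrt\delta},\qquad \ell=\frac{\|m-v\|^2}\delta-a^2,\qquad \xi=\frac{q-q_*}\delta .
$$

A *configuration* is the single-site counterpart of a vector $m$. It consists of:

- numbers $\alpha>0$ and $b\ge0$, which define $q_2=q_1+\alpha^2$ and $q_3=q_2+b$;
- a Brownian motion $B$ on $[0,q_3]$, which defines $z=(B_{q_2}-B_{q_1})/\alpha$ and hence $y$;
- a deterministic $\phi\in L^2[0,q_3]$, equal to $1$ after $q_1$;
- a random variable $\mathsf m\in[-1,1]$, on the same space as $B$.

We require, for all $\psi\in L^2[0,q_1]$,
$$
\mathbb E\Big[\mathsf m\int_0^{q_1}\psi\,dM\Big]=\int_0^{q_1}\psi\phi,\qquad \mathbb E\,\mathsf my=\alpha,\qquad q:=\mathbb E\mathsf m^2=\int_0^{q_3}\phi^2 . \tag{10}
$$
The coordinates of a configuration are defined with expectations in place of site averages. Its value is
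$$
V=\beta\,\mathbb E\Big[\mathsf m\int_0^{q_3}\phi\,dB\Big]-\frac{\beta d\alpha^2}2+\mathbb Es(\mathsf m)+\frac{\beta^2}4(1-q)^2 .
$$
Let $U_t=\mathbb E[\mathsf m\mid B_r,\ r\le t]$. We call the configuration *causal* if $\phi=1$, $U=M$ on $[0,q_1]$, $\mathsf m=U_{q_3}$, and $\mathbb EU_t^2$ is strictly increasing and exceeds $t$ on $[q_2,q_3)$.

**Lemma 1.** *Fix $\delta$ and $\epsilon>0$. Each of the following holds with $\mathbb Q$-probability tending to one, if $k$ is large and $\kappa$ is small.*

*(i) Let $\mathcal K$ be a closed set of coordinates on which $a\ge1$. If $V\le V_0$ for all configurations with coordinates in $\mathcal K$, then $\mathcal T(m)\le V_0+\epsilon$ for all $m$ with coordinates in $\mathcal K$.*

*(ii) Given a causal configuration, there is an $m$ whose coordinates and value $\mathcal T(m)$ are within $\epsilon$ of those of the configuration.*

*Proof.* (i) Split the set of $m$ into finitely many thin shells according to $\|w\|^2$. In each shell, rescale $w$ to a common squared norm $b$, at an arbitrarily small cost.

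On this sphere the increments of $\langle w,Jw\rangle$ have variance at most that of the increments of $2\sqrt b\langle g,w\rangle$, where $g$ is a fresh standard Gaussian vector. The Sudakov–Fernique inequality and Gaussian concentration therefore bound the maximum of $\mathcal T$ by the maximum obtained from (9) upon replacing $\langle w,Jw\rangle$ with $2\|w\|\langle g,m\rangle$.

Take a maximizer of the latter expression and put $G=\sum_j\phi_jg_{j+1}+\|w\|g$. The empirical law of $(m_i,B^i,z_i,G_i)$ is tight. Pass to subsequential limits, first in $N$ and then in $k$. The coordinates and the value converge, since $m$ is bounded and the Gaussian variables are uniformly integrable.

The step functions equal to $\phi_j/\sqrt h$ on $[jh,(j+1)h)$ have a weak limit point $\phi$. In the limit $(B,z,G)$ is Gaussian, and $G$ is independent of $z$ with variance $q-\alpha^2$. Hence $G=\int_0^{q_1}\phi\,dB+\sqrt b\,g$, with $g$ independent of $(B,z)$ and $b=q-\alpha^2-\int_0^{q_1}\phi^2\ge0$. Equation (7) gives (10). Prolong $B$ by the increments $\alpha z$ and $\sqrt b\,g$, using independent bridges. The limit is then a configuration with coordinates in $\mathcal K$, so its value is at most $V_0$.

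(ii) Put $r_0=q_2$ and $r_{j+1}=\mathbb EU_{r_j}^2$. Then $r_j\uparrow q_3$. Define
$$
w_0=U_{q_2}-v-\alpha y,\qquad w_j=U_{r_j}-U_{r_{j-1}} .
$$
These variables are orthogonal to each other, to $y$ and to all $e_i$, and $\mathbb Ew_j^2=r_{j+1}-r_j$.

Continue the conditioning procedure with $w_0,w_1,\dots$, using the Gaussian vector produced by $w_j$ to define $B_{r_{j+1}}-B_{r_j}$. For $m=U_{r_j}$, the analogue of (6) gives $\langle w,Jw\rangle=2\,\mathbb E[U_{r_j}(B_{r_j}-B_{q_2})]$, up to errors that vanish as $N\to\infty$ and then $k\to\infty$. Insert this in (9) and take $j$ large. ∎

### C. The free energy at order $\delta^3$

The *box* is the set of coordinates satisfying
$$
|T|\le L^{5/4},\qquad |a-a_*|\le L^{5/4},\qquad \ell\le\ell_a,\qquad \xi\ge L^2 . \tag{11}
$$
Any configuration has $q=q_1+\delta(2T+a^2+\ell)$. In the box, therefore,
$$
(\ell_a-\ell)+\xi=L+O(L^{5/4}). \tag{12}
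$$
Put $E_\delta=\lambda^2\beta^3p\,\delta^3$. In this subsection $o(\cdot)$ refers to $\delta\to0$ at fixed $L$, uniformly over configurations.

**Proposition 2.** *Every configuration in the box with $P-V\le E_\delta$ satisfies $x_P=2(1-\lambda)\beta p\,\delta\xi+o(\delta)$ and*
$$
\frac{P-V}{E_\delta}\ge\mathcal C(a)+\frac{(\ell_a-\ell)^3(3\ell_a+\ell)}{24\,\ell}+\frac{(1-\lambda)^2}{6\lambda^2}\xi^3+cT^2-o(1), \tag{13}
$$
*with $c$ independent of $L$. Equality holds, up to $o(1)$, for a causal configuration with $T=0$, $a=a_*$ and $\xi=\lambda L+o(1)$.*

*Proof.* **Step 1: a control identity.** Write $dU=\sigma\,dB$ and define
$$
\tau(t)=\int_0^t\phi^2,\qquad \tilde\chi_t=\chi(\tau(t),U_t),\qquad \mathcal E(t)=\mathbb EU_t^2-\tau(t).
$$
The Legendre transform $\Phi^*(t,m)=\sup_x[mx-\Phi(t,x)]$ satisfies
$$
\Phi^*_{mm}=\frac\beta\chi,\qquad \Phi^*_t=\frac{\beta\chi}2+\frac{\beta^2\zeta m^2}2,\qquad \Phi^*(q,m)=-s(m)-\frac{\beta^2}2(1-q),
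$$
where the last identity uses $q\ge q_*$.

Apply Itô's formula to $\beta U_t\int_0^t\phi\,dB-\Phi^*(\tau(t),U_t)$, localizing away from the absorbing points $U=\pm1$. We have $\Phi^*(0,U_0)+\Phi(0,0)\ge U_0^2/2$. Also $s''\le-1$ and $\mathcal E(q_3)=-\mathbb E(\mathsf m-U_{q_3})^2$. The result is
$$
P-V\ge\frac{\beta d\alpha^2}2+K+\frac{\beta^2}2\int_0^{q_3}\zeta(\tau)\,\mathcal E\,d\tau+\frac{|\mathcal E(q_3)|}2, \tag{14}
$$
where
$$
K=\frac{U_0^2}2+\frac\beta2\int_0^{q_3}\mathbb E\frac{(\sigma-\phi\tilde\chi)^2}{\tilde\chi}\,dt,\qquad 0/0:=0 .
$$
Equality holds for causal configurations. The first term of (14) equals $E_\delta a^2/8$.

**Step 2: a priori bounds.** For $t\le q_1$, condition (10) says that $\mathbb E\sigma_t\chi_t=\phi(t)$. Since $\mathbb E\chi_t^2=1$,
$$
\mathcal E(t)=U_0^2+\int_0^t\mathbb E(\sigma-\phi\chi)^2=\mathbb E\Big(U_t-\int_0^t\phi\,dM\Big)^2 . \tag{15}
$$
This is nonnegative and nondecreasing.

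Put $D(t)=\int_0^t(\phi-1)^2$. Then $\delta\ell=D(q_1)+b$. In the box it follows that $D\le\delta$, $b\le\delta\ell$ and $\tau(q_1)<q_*$.

Let $d\tilde M=\phi\,\chi(\tau,\tilde M)\,dB$ with $\tilde M_0=0$. The variable $\tilde M_t$ has the law of $M_{\tau(t)}$. Since $\chi$ is Lipschitz, Gronwall's inequality gives
$$
\mathbb E(U_t-\tilde M_t)^2\le CK. \tag{16}
$$
For $t>q_1$ set $\eta(t)=\mathbb E\,\tilde\chi(\sigma-\tilde\chi)$. Then
$$
\mathcal E'=\mathbb E\tilde\chi^2-1+2\eta+\mathbb E(\sigma-\tilde\chi)^2 . \tag{17}
$$
By (3), (16) and the Cauchy–Schwarz inequality, $\mathcal E(t)\ge\mathcal E(q_1)-C(\delta^2+\sqrt{\delta K})$ on $[q_1,q_3]$. Inserting this in (14) and using $P-V\le E_\delta$, we find
$$
K+\delta\,\mathcal E(q_1)+|\mathcal E(q_3)|\le C\delta^3 . \tag{18}
$$
So $\mathsf m$ is within $O(\delta^{3/2})$ of $\tilde M_{q_3}$ in $L^2$. With (3), this proves the formula for $x_P$.

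**Step 3: the interval $[q_1,q_3]$.** By (3) and (16)–(18), on this interval $\mathcal E=\tilde{\mathcal E}+o(\delta^2)$, where
$$
\tilde{\mathcal E}(q_1)=\mathcal E(q_1),\qquad \tilde{\mathcal E}'=2\eta-2(1-\lambda)\beta p\,(\tau-q_*)_+ . \tag{19}
$$
We have $\mathbb E[(\sigma-\tilde\chi)^2/\tilde\chi]\ge\eta^2/\mathbb E\tilde\chi^3$ and $\mathbb E\tilde\chi^3\to p$. The contribution of this interval to the two integrals in (14) is thus at least
$$
\int\Big[\frac\beta{2p}\eta^2+\frac{\beta^2}2\big(\lambda+(1-\lambda)1_{\tau>q_*}\big)\tilde{\mathcal E}\Big]dt-o(\delta^3).
$$
Eliminate $\eta$ by (19) and integrate the cross term by parts. Because $\tilde{\mathcal E}(q_3)=o(\delta^2)$, the cross term cancels the term containing the indicator. Writing $\tilde{\mathcal E}(q_1+\delta r)=\nu\delta^2u(r)$, we are left with
$$
E_\delta\Big[\int\Big(\frac{\dot u^2}2+u\Big)dr+\frac{(1-\lambda)^2}{6\lambda^2}\xi^3-o(1)\Big]. \tag{20}
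$$

Consider an interval of length $l$ with end values $u_0$ and $u_0+e$, in either order. The integral in (20) over it is minimized when $\ddot u=1$, and the minimum is $lu_0+H(e,l)$, where
$$
H(e,l)=\frac{e^2}{2l}+\frac{el}2-\frac{l^3}{24}.
$$
This function increases in $e\ge0$. It decreases in $l$, since $\partial_lH=-\frac12(e/l-l/2)^2$.

**Step 4: the effect of the seed.** By (4) and (18), the increment $\Delta U=U_{q_2}-U_{q_1}$ has the $L^2$ expansion
$$
\Delta U=\tilde\chi_{q_1}\alpha z+\tfrac12\Upsilon\alpha^2(z^2-1)+o(\delta).
$$
Since $\mathbb E[y\,\Delta U]=\alpha$, comparison with (8) gives
$$
\mathcal E(q_2)-\mathcal E(q_1)=\mathbb E(\Delta U-\alpha y)^2=\nu\delta^2\Big(\frac{\ell_a^2}2+e_1+o(1)\Big), \tag{21}
$$
where $e_1=a^2\,\mathbb E(\tilde\chi_{q_1}-\chi_{q_1})^2/(\nu\delta)\ge0$.

So $u$ starts at $u(0)\ge0$ and rises by $\ell_a^2/2+e_1+o(1)$ over a length $a^2$. It then falls to $o(1)$ over a length at most $\ell$. The integral in (20) is therefore at least
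$$
H(\ell_a^2/2,a^2)+H(\ell_a^2/2,\ell)+\tfrac12\big(e_1+u(0)\big)-o(1).
$$
A direct computation gives
$$
\frac{a^2}8+H(\ell_a^2/2,a^2)+H(\ell_a^2/2,\ell)=\mathcal C(a)+\frac{(\ell_a-\ell)^3(3\ell_a+\ell)}{24\,\ell}.
$$
This proves (13) apart from the term $cT^2$.

**Step 5: rigidity of the ancestor.** Let $K_1$ be the part of $K$ coming from $[0,q_1]$. The nonnegative terms not yet used are at least a constant times
$$
R=K_1+\int_0^{q_1}\zeta(\tau)\mathcal E\,d\tau+\delta^3\big(e_1+u(0)\big).
$$
We must show that $R\ge c\delta^3T^2$. We first claim that, for a fixed $t_0<q_*$ close to $q_*$ and all $t\in[t_0,q_1]$,
$$
D(t)\le C\big[\mathbb E(\tilde\chi_t-\chi_t)^2+\mathcal E(t)\big]. \tag{22}
$$

By (15), $U_t-M_t$ is within $\sqrt{\mathcal E}$ in $L^2$ of $\int_0^t(\phi-1)\,dM$. The latter has $L^2$ norm $\sqrt D$ and, by Burkholder's inequality, $L^4$ norm at most $C\sqrt D$. Decompose
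$$
\tilde\chi_t-\chi_t=[\chi(\tau,U_t)-\chi(\tau,M_t)]+[\chi(\tau,M_t)-\chi(t,M_t)],
$$
and let $A$ be the $L^2$ norm of the left side.

Fix $r_0$ so small that, for small $\delta$, the event $\{|M_t|\ge r_0,\ |U_t-M_t|\le r_0/2\}$ carries at least half of the second moment of $\int_0^t(\phi-1)\,dM$. On this event (4) bounds the first bracket below by $c|U_t-M_t|$ in absolute value. Hence
$$
A\ge c\sqrt D-C\sqrt{\mathcal E}-C|\tau-t| .
$$

Now consider the event $\{|M_t|\le r,\ |U_t-M_t|\le r\}$, with $r$ small and fixed. For small $\delta$ it has probability at least $cr$, because the density of $M_t$ is bounded below near zero. On it the first bracket is $O(r|U_t-M_t|)$, since $\chi$ is even in $m$. By (4), the second is at least $c|\tau-t|$ in absolute value. Hence
$$
A\ge c\sqrt r\,|\tau-t|-Cr(\sqrt D+\sqrt{\mathcal E}).
$$
Eliminating $|\tau-t|$ between the two bounds and taking $r$ small proves (22).

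By (15), $\int_0^t\mathbb E(\tilde\chi-\chi)^2d\tau\le2\mathcal E(t)+4K_1$. Thus (22) gives $\int_{t_0}^tD\,d\tau\le C(\mathcal E(t)+K_1)$. Integrate once more in $d\tau$, using $\zeta\ge c$ on this range. By Fubini's theorem,
$$
\int_0^{q_1}(\phi-1)^2\big(\tau(q_1)-\tau(t\vee t_0)\big)^2dt\le CR .
$$
At $t=q_1$, (22) also gives $\delta^2D(q_1)\le CR$. Since $\phi^2\ge\frac12-(\phi-1)^2$, we have $\tau(q_1)-\tau(t\vee t_0)\ge c(q_1-t)-\delta$. Together these bounds yield
$$
\int_0^{q_1}(\phi-1)^2(q_1-t+\delta)^2dt\le CR .
$$
Finally $\delta T=\int_0^{q_1}(\phi-1)$, so the Cauchy–Schwarz inequality gives $\delta^2T^2\le CR/\delta$. This completes the proof of (13).

**Step 6: attainment.** Take $a=a_*$ and $\ell=\ell_a-(1-\lambda)L$. Let $u$ consist of the two minimizing parabolas, from $0$ to $\ell_a^2/2$ and back to $0$, with the second one continued slightly further. Since $\ell<\ell_a$, the second parabola is decreasing and crosses zero with negative slope. Define $\eta$ from $u$ by (19).

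Let $\phi=1$ and $U=M$ up to time $q_1$. Afterwards let
$$
dU=\tilde\chi\,\big(1+(\eta+\eta_01_{t<q_2})\tilde\chi/p\big)\,dB ,
$$
where $|\eta_0|\le\delta$. Then $K=O(\delta^3)$, and the expansions of Steps 3 and 4 apply. In the identity
$$
\mathcal E(q_2)=\mathbb E(\Delta U-\alpha y)^2+2\alpha\,(\mathbb E[y\Delta U]-\alpha)
$$
they give $\mathbb E[y\Delta U]-\alpha=\alpha(\eta_0+o(\delta))$. By continuity, some $\eta_0=o(\delta)$ makes this vanish.

Let $q_3$ be the first zero of $\mathcal E$ after $q_2$. Then $q_3=q_2+\delta\ell+o(\delta)$, and $\mathsf m=U_{q_3}$ is a causal configuration. For it $R=0$, and every inequality above is an equality up to $o(\delta^3)$. ∎

### D. A typical seed carries a minimum

For the configuration of Step 6, the right side of (13) is
$$
\mathcal C(a_*)+(1-\lambda)^2L^3/6+o(L^3),
$$
where we first let $\delta\to0$ and then $L\to0$. Using (12), we can compare this with the faces of the box.

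| Face | Lower bound on $(P-V)/E_\delta-\mathcal C(a_*)$ |
|---|---|
| $\lvert T\rvert=L^{5/4}$ or $\lvert a-a_*\rvert=L^{5/4}$ | $cL^{5/2}$ |
| $\ell=\ell_a$ | $\lambda^{-2}(1-\lambda)^2L^3/6+o(L^3)$ |
| $\xi=L^2$ | $L^3/6+o(L^3)$ |

Since $0<\lambda<1$, each entry exceeds the interior value when $L$ is small. Fix such an $L$, depending only on $\beta$.

Let $\mathcal B(z)$ be the compact set of $m\in[-1,1]^N$ whose coordinates satisfy (11). Call $z$ *good* if
$$
0.9\,\mathcal C(a_*)E_\delta\le P-\max_{\mathcal B(z)}\mathcal T\le1.1\,\mathcal C(a_*)E_\delta, \tag{23}
$$
and if this maximum exceeds by $c\delta^3$ every value of $\mathcal T$ on the faces of $\mathcal B(z)$ and on $\mathcal B(z)\cap\{x_P\le c\delta\}$. By Lemma 1 and Proposition 2, there is $c>0$ such that
$$
\mathbb Q(z\text{ is good})\to1 \tag{24}
$$
for all small $\delta$, provided $k$ is large and $\kappa$ is small.

For good $z$, a maximizer of $\mathcal T$ on $\mathcal B(z)$ avoids the faces. It also lies in the open cube, because $s'$ diverges at $\pm1$. It is therefore a local minimum of $F_{\rm tap}$ and an exact solution of (1).

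## III. The number of minima

### A. Pairs of seeds

Call $z$ *typical* if the empirical law of $(X_i,z_i)$ is within $o(1)$ of its limit in quadratic Wasserstein distance. We let the tolerance vanish slowly enough that this event has probability tending to one. With $\gamma^N$ the standard Gaussian measure, define
$$
\omega(dz)=1_{\{z\text{ typical and good}\}}\,\mathcal L(z)\,\gamma^N(dz),\qquad Z=\omega(\mathbb R^N).
$$
By (24), $\mathbb EZ\to1$.

The second moment leads to the following single-site problem. Let $\pi$ be a law of $(X,z_1,z_2)$ under which each $(X,z_j)$ has the law of $(X,z)$. For $\rho\in[0,1)$ put
$$
Z_\pm=\frac{z_1\pm z_2}{\sqrt{2(1\pm\rho)}},\qquad Y_\pm=\frac{y_1\pm y_2}{\sqrt{2(1\pm\rho)}},\qquad t_\pm=\mathbb E_\pi Z_\pm Y_\pm,\qquad r_\pm=\mathbb E_\pi Y_\pm^2 .
$$
Let $\gamma_\rho$ be the law under which $z_1,z_2$ are standard Gaussians with correlation $\rho$, independent of $X$. Define
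$$
\Psi=-{\rm KL}(\pi\|\gamma_\rho)+\sum_\pm\frac{(t_\pm-\theta)^2}{2(1+r_\pm)}-\frac{d^2}2 .
$$

**Lemma 3.** *Suppose that $r_-=1$, or that $r_-\le1$ and $\rho\ge1-\delta^2$. Then $\Psi\le-c\rho^2\delta^3$ for all small $\delta$.*

The proof is in Appendix A. We deduce that, for $\rho_0\in\{0,\frac12\}$,
$$
\mathbb E\,\omega^{\otimes2}\big(\langle y^1,y^2\rangle\ge\rho_0-1/N\big)\le\exp N\big(-c\rho_0^2\delta^3+C_\delta\kappa^2+o(1)\big). \tag{25}
$$

Let $g$ be a standard Gaussian vector. Up to a factor $e^{o(N)}$, the density of $J^\sharp u+\kappa g$ at $\theta u+z$ is $e^{NS}$, where
$$
S=-\frac12\log(2\pi W)-\frac{\|z\|^2}{2W}+\frac{(t-\theta)^2}{2(1+r)}-\frac{\theta^2}2, \tag{26}
$$
with $W=\|u\|^2+\kappa^2$, $t=\langle u,z\rangle/W$ and $r=\|u\|^2/W$. The quantity $\mathbb E_{J^\sharp}\mathcal L(z^1)\mathcal L(z^2)$ is the joint density for two seeds, divided by the two individual densities.

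Pass to $u_\pm=(y^1\pm y^2)/\sqrt2$ and the corresponding targets $h_\pm$. For typical seeds, $\langle u_+,u_-\rangle\to0$ and $\langle u_-,h_+\rangle+\langle u_+,h_-\rangle\to0$. In the limit, the only correlated components are that of $J^\sharp u_+$ along $u_-$ and that of $J^\sharp u_-$ along $u_+$. Their correlation is nonnegative, while their target values have opposite signs. The joint density is therefore at most $e^{o(N)}$ times the product of the two densities (26) for $u_\pm$.

Now apply Sanov's theorem to the triples $(X_i,z^1_i,z^2_i)$. Typicality fixes the marginals of the limiting law $\pi$ and makes the cross moments continuous. Put $\varrho=\mathbb E_\pi y_1y_2$. If $\varrho\le1-\delta^2/2$, take $\rho=\varrho$, so that $r_-=1$. Otherwise take $\rho=\varrho-\kappa^2$, so that $r_-\le1$ and $W_-=1-\rho$.

In both cases the first two terms of (26) combine with the Sanov rate to give $-{\rm KL}(\pi\|\gamma_\rho)$. The full exponent is at most $\Psi+C_\delta\kappa^2$, and Lemma 3 proves (25).

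### B. Proof of part (a)

Since $\iint\langle y^1,y^2\rangle\,d\omega\,d\omega\ge0$ and $\langle y^1,y^2\rangle\le1+o(1)$, we have
$$
Z^2\le3N\,\omega^{\otimes2}\big(\langle y^1,y^2\rangle\ge-1/N\big).
$$
By (25) and the Paley–Zygmund inequality, $Z\ge1/2$ with probability at least $e^{-N(C_\delta\kappa^2+o(1))}$. For small $\kappa$, (25) and Markov's inequality allow us to require also
$$
\omega^{\otimes2}\big(\langle y^1,y^2\rangle\ge\tfrac12\big)\le e^{-c\delta^3N},
$$
with the same lower bound on the probability.

Call two seeds neighbours if $\langle y^1,y^2\rangle\ge\frac12$. Discard the seeds whose neighbourhood has more than twice the average $\omega$-mass. At least half of the mass remains. A greedy selection then gives $e^{c\delta^3N}$ good seeds, with a smaller $c$, no two of which are neighbours.

Their boxes are disjoint. Indeed, if $m\in\mathcal B(z)$, the angle between $m-v$ and $y$ is acute, with squared cosine $a^2/(a^2+\ell)+o(1)\ge6/7-o(1)$. Two seeds whose boxes meet thus have overlap at least $5/7-o(1)$.

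Let $\mathcal G$ be the set of matrices that admit $e^{c\delta^3N}$ disjoint boxes with the properties listed in Section II D. This set does not depend on $k$ or $\kappa$. Since $\kappa$ is arbitrarily small, $\mathbb P(\mathcal G)\ge e^{-o(N)}$.

By Gaussian concentration, for each fixed $\epsilon>0$ the matrix $J$ lies within operator distance $\epsilon$ of $\mathcal G$, except with exponentially small probability. Such a perturbation changes $\mathcal T$ by at most $\beta\epsilon/2$ everywhere. For $\epsilon\ll\delta^3$, every box therefore keeps its minimum, its barrier and its bound on $x_P$.

Given $\varepsilon$, choose $\delta$ so that $\mathcal C(a_*)E_\delta=\frac34\beta\varepsilon$. Then (23) gives the free energy window, and (11) gives the bound on $q$. A path to another box, or to a point of lower free energy, must cross a face. This proves part (a). ∎

## IV. Conclusions

For every $\beta>1$ in zero field, the quenched complexity of TAP solutions with $q\ge q_*$ has its lower band edge at the Parisi free energy, and it tends to zero there. Above the edge there are exponentially many true minima satisfying Plefka's criterion. Each is found by comparing free energies on a compact set, so the difficulty with the sign of the determinant raised in [1] does not arise.

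Reference [1] relates the BRST symmetry to the persistence of solutions under a weak field. Our wells do persist: each still contains a minimum after any perturbation that changes $F_{\rm tap}/N$ uniformly by less than $c\varepsilon/3$. Thus, even if marginal states dominate the count as predicted in [8, 9], exponentially many robust states coexist with them arbitrarily close to equilibrium.

We have not determined the exponent with which the complexity vanishes, for which [9] predicts $2/3$ at zero temperature. Nor have we proved that $N^{-1}\log\mathcal N(f)$ converges, or treated solutions with $q<q_*$.

## Appendix A: The two-replica inequality

We prove Lemma 3. Here $o(\cdot)$ refers to $\delta\to0$, uniformly in $\rho$ and $\pi$. We may assume that $\Psi\ge-\rho^2\delta^3$. Write $K={\rm KL}(\pi\|\gamma_\rho)$, $\bar t=\mathbb Ey'=\theta+d$, and
$$
\mu_\pm=\frac{t_\pm-\bar t}{1+r_\pm}.
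$$
The fixed marginals imply
$$
\sum_\pm(1\pm\rho)r_\pm=2,\qquad\sum_\pm(1\pm\rho)t_\pm=2\bar t . \tag{A1}
$$
Expanding the squares in $\Psi$ gives
$$
\Psi=-K+\sum_\pm\Big[\mu_\pm(t_\pm-\bar t)-\frac{\mu_\pm^2}2(1+r_\pm)+d\mu_\pm\Big]+O(\rho^2\delta^4). \tag{A2}
$$
The error term is absent when $r_-=1$.

**The parameters $\mu_\pm$ are small.** The quantity $t_+$ is bounded because $\rho\ge0$. Also $t_-\ge0$ and $t_-^2\le r_-\mathbb EZ_-^2$, so $\Psi\le-K+\mathbb EZ_-^2/4+C$. Since $K\ge\frac12(\mathbb EZ_-^2-1-\log\mathbb EZ_-^2)$, both $\mu_\pm$ are bounded.

Put $\Lambda_\pm=\max(\mu_\pm,0)^2$. Apply the entropy inequality $K\ge\mathbb E_\pi F-\mathbb E\log\mathbb E_{\gamma_\rho}[e^F\mid X]$ to
$$
F=\sum_\pm\big[\mu_\pm Z_\pm Y_\pm-\tfrac12(\mu_\pm^2+\Lambda_\pm)Y_\pm^2\big],
$$
after replacing $Y_+$ by $\bar\chi Z_+$. By (8), this replacement changes $\mathbb E_\pi F$ by $o(1)$.

The ratio $Y_-/Z_-$ is a divided difference of $y$. It is nonnegative, and equals $\bar\chi+o(1)$ locally uniformly. Moreover $(1-\mu_\pm x)^2+\Lambda_\pm x^2\ge\frac12$ for $x\ge0$, so dominated convergence applies to the Gaussian integral. Using $r_\pm\le1+o(1)$ and $\mathbb E\bar\chi^2\to1$, we obtain
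$$
\Psi\le\sum_\pm\mathbb E\,g(\mu_\pm\bar\chi)+o(1),\qquad 
g(x)=\begin{cases}-x-\frac12\log(1-2x+2x^2),&x\ge0,\\[2pt] -x-\frac12x^2-\log(1-x),&x<0.\end{cases}
$$
The function $g$ is negative away from zero, and $\bar\chi$ converges in law to a positive variable. Hence $\mu_\pm=o(1)$.

**An exact change of variables.** Let $\mathsf A$ be the $2\times2$ matrix with eigenvalues $\mu_\pm$ and eigenvectors $(1,\pm1)$. Put $\mu=-\mu_-/(1+\rho)$. When $r_-=1$, (A1) gives
$$
\mathsf A=\mu\begin{pmatrix}-\rho&1\\1&-\rho\end{pmatrix}.
$$
In the other case this holds up to $O(\delta^2|\mu|)$, which is negligible below.

The map $(z_1,z_2)\mapsto(z_1,z_2)-\mathsf A(y_1,y_2)$ is a diffeomorphism. Let $\pi'$ be the pullback of $\gamma_\rho$ under it, and let $K'={\rm KL}(\pi\|\pi')$. With $\mathsf Y={\rm diag}(y_1',y_2')$,
$$
\log\frac{d\pi'}{d\gamma_\rho}=\sum_\pm\big[\mu_\pm Z_\pm Y_\pm-\tfrac12\mu_\pm^2Y_\pm^2\big]+\log\det(1-\mathsf{AY}). \tag{A3}
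$$
Substituting in (A2) gives
$$
\Psi=-K'-\mathbb E_\pi\big[\log\det(1-\mathsf{AY})+{\rm tr}\,\mathsf{AY}\big]-\tfrac12{\rm tr}\,\mathsf A^2+d\,{\rm tr}\,\mathsf A+O(\rho^2\delta^4).
$$

Equation (A2) also shows that $K=o(1)$. By (8) and the relation $\nu\delta/2=2pn$, it follows that
$$
\mathbb Ey'^2=1+2pn+o(\delta),\qquad \mathbb E_\pi y_1'y_2'=\mathbb Ey'^2-\tfrac12\mathbb E_\pi(y_1'-y_2')^2=1+2pn(2\rho-1)+o(\delta).
$$
Expanding the determinant to third order, we arrive at
$$
\Psi=-K'+p\Big[2n(\rho^2+2\rho-1)\mu^2-\tfrac23\rho(3+\rho^2)\mu^3-2\rho n^2\mu\Big]+o\big(\delta\mu^2+|\mu|^3+\rho^2\delta^3\big). \tag{A4}
$$
In particular, $K'=o\big((\rho\delta+|\mu|)^2\big)$.

**The overlap constraint determines $\mu$.** The Hermite expansion of $y$ gives
$$
\mathbb E_{\gamma_\rho}Y_-^2=1+2pn\rho+o(\rho\delta).
$$
By (A3), $d\pi'/d\gamma_\rho=1+\bar\chi\sum_\pm\mu_\pm(Z_\pm^2-1)+o(|\mu|)$ in $L^2(\gamma_\rho)$. Passing from $\gamma_\rho$ to $\pi'$ therefore changes $\mathbb EY_-^2$ by $2p\mu_-+o(|\mu|)$.

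Under $\pi'$ the variable $Y_-^2\le CZ_-^2$ has a uniformly bounded exponential moment. By the entropy inequality, passing from $\pi'$ to $\pi$ changes its mean by $O(\sqrt{K'})$. Altogether,
$$
r_--1=2p\,[\rho n-(1+\rho)\mu]+o(\rho\delta+|\mu|).
$$

If $r_-=1$, then $\mu=(1+o(1))\rho n/(1+\rho)$, and (A4) becomes
$$
\Psi\le-2pn^3\rho^2\Big[\frac{(1-\rho)(2+\rho)}{(1+\rho)^2}+\frac{\rho^2(3+\rho^2)}{3(1+\rho)^3}-o(1)\Big].
$$
The bracket is bounded away from zero on $[0,1]$.

If $r_-\le1$ and $\rho\ge1-\delta^2$, then $2\mu\ge(1-o(1))n$, and (A4) becomes
$$
\Psi\le-\frac p3\big[(2\mu-n)^3+n^3\big]+o(\delta^3+|\mu|^3)\le-c\delta^3 .
$$
This proves the lemma. ∎

## Appendix B: The upper bound on the number of solutions

We prove part (b). Put $\eta=\varepsilon^{2/9}$, and let $J_0,J_1$ be independent copies of $J$. We work on the event that their norms are less than $3$.

**Covering the low-lying region.** Let $\mathcal A$ be the set of $m$ with $q\ge q_*$ and $\mathcal T_{J_0}(m)\ge P-C\varepsilon$. Apply (2) to $\sqrt{1-\varepsilon}\,J_0+\sqrt\varepsilon\,J_1$. With high probability over $J_0$, this gives
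$$
\mathbb E_{J_1}\max_{\mathcal A}\langle m,J_1m\rangle\le C\sqrt\varepsilon .
$$
The increments of this process have variance at least $N^{-1}\|m-m'\|^2\|m+m'\|^2$. By Sudakov's minoration, $\mathcal A$ is covered by $e^{CN\varepsilon/\eta^4}$ balls of radius $\eta^2$.

A point of such a ball differs from the centre by more than $\eta/2$ in at most $4\eta^2N$ coordinates. Hence $\mathcal A$ is covered by $e^{CN(\varepsilon/\eta^4+\eta)}$ cubes of side $\eta$.

Now write $J=\sqrt{1-\varepsilon^2}\,J_0+\varepsilon J_1$. Every solution to be counted lies in $\mathcal A$. In the variable $x=\tanh^{-1}m$, equation (1) takes the form
$$
G(x)=G_0(x)-\beta\varepsilon J_1m=0,
$$
where $G_0$ depends only on $J_0$. Solutions satisfy $\|x\|\le C$ and $\|G_0(x)\|\le C\varepsilon$. Each cube corresponds to a convex set of values of $x$. On this set, $\nabla G$ and $\nabla G_0$ are within $C\eta$ in operator norm of $A_0=\nabla G_0(x^0)$, for any fixed point $x^0$ of the set.

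**There are few soft directions.** Up to a rank-one term,
$$
A_0=1+A\,{\rm diag}(1-m^2),\qquad A=\beta^2(1-q)-\beta\sqrt{1-\varepsilon^2}\,J_0 .
$$
If $A_0$ has $j$ singular values below $\sqrt\eta$, then ${\rm diag}(1-m^2)^{-1}+A$ has at least $j-1$ eigenvalues of modulus at most $C\sqrt\eta$.

For any deterministic symmetric deformation of a GOE matrix, the mean number of eigenvalues in an interval $I$ is at most $CN|I|$ [22]. Lipschitz averages over the eigenvalues concentrate at speed $N^2$. A union bound over an $\eta$-grid of values of $m$ therefore gives $j\le C\sqrt\eta N$ for all cubes, with high probability.

**The count in one cube.** Let $A_1$ be obtained from $A_0$ by raising these $j$ singular values to one. The map
$$
\tilde G(x)=G_0(x)+(A_1-A_0)x
$$
has Jacobian $A_1+O(\eta)$, and $\|A_1^{-1}\|\le\eta^{-1/2}$. It is thus injective on the convex set under consideration, and
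$$
|\det\nabla G|\le e^{C\sqrt\eta N}|\det\nabla\tilde G| .
$$

Let $m^0=\tanh x^0$ and $q^0=\|m^0\|^2$; we may assume $q^0\ge q_*/2$. Let $\Pi$ be the projection orthogonal to $m^0$ and to the range of $A_1-A_0$, so that $\Pi\tilde G=\Pi G_0$. Given $J_0$, and where $\|G_0\|\le C\varepsilon$, the density of $G(x)$ at zero is at most
$$
e^{C\eta N}(2\pi\beta^2\varepsilon^2q^0)^{-N/2}\exp\Big(-\frac{N\|\Pi\tilde G(x)\|^2}{2\beta^2\varepsilon^2q^0}\Big).
$$

The Gaussian vector $G(x)$ is nondegenerate, so its zeros are almost surely nondegenerate and the Kac–Rice formula applies [23]. Change variables from $x$ to $\tilde G(x)$. The Gaussian integral over the range of $\Pi$ cancels its normalization. The remaining $j'\le j+1$ directions range over a ball of Euclidean radius $C\sqrt N$. The expected number of solutions in the cube is therefore at most
$$
e^{C\sqrt\eta N}\Big(\frac{CN}{\varepsilon^2j'}\Big)^{j'/2}\le e^{CN\sqrt\eta\log(1/\varepsilon)} .
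$$

Summing over the cubes gives $\exp\big(CN\varepsilon^{1/9}\log(1/\varepsilon)\big)$. For small $\varepsilon$, Markov's inequality proves part (b). ∎
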